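# On the Cost of Erasing a Concept from Every Adversary

Claude

*Autonomous unpublished manuscript*

## Abstract

Fairness, privacy and interpretability all call for editing a representation so that a given concept can no longer be recovered from it. Against linear adversaries the smallest affine edit is known in closed form, and its worst-case cost for a concept with $m+1$ classes is the variance of the top $m$ principal components. Against arbitrary adversaries, two questions have lacked a general answer: 1) *For which data distributions can every concept be erased by a small edit?* and 2) *How does the cost depend on the number of classes and on the leakage that is tolerated?* We answer both for every distribution with a finite second moment, using erasers that never see the concept label. Let $V_m$ be the largest variance of a $1$-Lipschitz map from the data into $\mathbb R^m$. The worst-case mean squared edit needed for exact independence equals $V_1$ for binary concepts, and lies between $V_m$ and $O(\log m)V_m$ for $m\ge2$. If a fraction $\varepsilon\le1/2$ of the $\chi^2$-information may remain, the factor becomes $O(\log\min\{m,1/\varepsilon\})$, and this order is optimal. Combined with the recent proof of the Kannan–Lovász–Simonovits conjecture, our bounds show that on log-concave data the worst-case costs of guarding against all adversaries and against linear ones agree up to a universal constant.

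## 1 Introduction

Learned representations carry attributes that their users may wish to remove. Examples include demographic attributes in text embeddings (Ravfogel et al., 2020), private attributes in released data (Calmon et al., 2017), and linguistic features whose role in a model is under study (Belrose et al., 2023).

Concept erasure replaces a representation $X\in\mathbb R^d$ by an edited version $Z$ that is close to $X$ and uninformative about a concept $S$. The label $S$ is usually unavailable when the edit is applied, so the eraser must be *label-free*. For linear adversaries, LEACE (Belrose et al., 2023) gives the optimal affine edit. Ravfogel et al. (2022) found that protection against one nonlinear adversary does not transfer to others, and left exhaustive erasure as an open problem. Chowdhury et al. (2025) asked how much utility can survive *perfect* erasure, meaning that $Z$ is independent of $S$. Akbari et al. (2026) measured this cost empirically. Even for a known distribution, it has been unclear which property of the data makes a small edit possible.

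We measure leakage by the $\chi^2$-information
$$\chi^2(Z;S):=\sum_{s:\,p_s>0}\frac{\mathbb E\big(\mathbb P[S=s\mid Z]-p_s\big)^2}{p_s},\qquad p_s:=\mathbb P[S=s],$$
which vanishes exactly when $Z$ and $S$ are independent. The erasure problem is
$$D_\varepsilon(X,S):=\inf_Z\ \mathbb E|X-Z|^2\quad\text{such that}\quad\chi^2(Z;S)\le\varepsilon\,\chi^2(X;S),\tag{1}$$
where $0\le\varepsilon<1$ and $Z\in\mathbb R^d$ is a possibly randomized function of $X$. To learn whether a representation permits erasure however the concept is encoded, we take the worst case over concepts.

**Definition 1.** The *cost of erasure* of a distribution $\mu$ on $\mathbb R^d$ is
$$\mathcal C_{m,\varepsilon}(\mu):=\sup D_\varepsilon(X,S),$$
where the supremum is over all joint laws with $X\sim\mu$ and $S\in\{0,\dots,m\}$. We write $\mathcal C_m:=\mathcal C_{m,0}$ for the cost of perfect erasure.

**Summary of Contributions:** i) We determine $\mathcal C_1$ exactly for every distribution. ii) We determine $\mathcal C_{m,\varepsilon}$ for every distribution up to a logarithmic factor, in terms of a nonlinear analogue of principal component variance. The factor does not depend on the dimension or on the class probabilities. iii) We prove that this factor has the optimal order for all $m$ and all $\varepsilon\le1/2$. iv) We evaluate the cost up to a constant for log-concave representations, and up to a logarithm for uniform binary ones.

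## 2 Related Work

### 2.1 Concept Erasure

Linear methods remove a subspace (Ravfogel et al., 2020; Belrose et al., 2023). They equalize class means or defeat linear probes, but in general they do not give independence. Nonlinear methods use kernels or iterated nonlinear edits (Ravfogel et al., 2022; Akbari et al., 2026), and are evaluated against trained probes. Belrose et al. (2023) conjecture that nondestructive erasure against general adversaries is intractable unless the data-generating process is known in detail. We address the question that comes before tractability, namely when a nondestructive eraser exists.

### 2.2 Costs of Independence

We group earlier guarantees by the restriction under which they hold.

**Access to the Label:** If the eraser sees $S$, the optimal perfect eraser transports each class to a Wasserstein barycenter (Chzhen et al., 2020; Le Gouic et al., 2020; Xu & Strohmer, 2023). Our erasers see only $X$.

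**Restricted Distributions:** On finite alphabets, perfect privacy is a linear constraint on posterior distributions (Calmon et al., 2017; Rassouli & Gündüz, 2021). We use this fact in Lemma 1. Chowdhury et al. (2025) study mutual-information utility when the classes have finite, disjoint supports. Zhao et al. (2022) give spectral bounds for squared-loss adversaries, which are attained for Gaussian features. In contrast, we allow any distribution with a finite second moment, and classes that overlap arbitrarily.

**Two Classes:** Divol & Gaucher (2024) describe the optimal label-free fair regression function for two groups and a scalar response. We treat vectors and any number of classes, and we bound the optimal value by a quantity that depends only on the law of $X$.

### 2.3 Metric Geometry

The quantity $V_1$ is the spread constant of Alon et al. (1998). The quantity $V_m$ is a version of maximum variance unfolding with a prescribed output dimension. The duality between unfolding and Markov processes is due to Sun et al. (2006), and Lemma 4 uses multipliers of the same kind.

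Our binary result is a discrete use of needle decomposition by optimal transport (Klartag, 2017). The natural extension of that decomposition to several constraints fails (Ciosmak, 2021). Convex partitions handle several constraints for Gaussian measures (Gromov, 2003), but rely on curvature that a general distribution does not have.

We compose many small edits instead. Lemma 5 is a form of the Markov type inequality of Ball (1992) and of the quantum union bound (Gao, 2015; O'Donnell & Venkateswaran, 2022). Using logarithmically many contractions to overcome a polynomial loss between norms is an idea from Naor (2017; 2021). Here it must be combined with a correction step that produces exact independence. Our sharpness example uses an embedding theorem of Andoni et al. (2018) and the empirical-measure technique of Gozlan (2009).

## 3 Problem Setting

### 3.1 Notation

The Euclidean norm is $|\cdot|$ and the maximum norm is $|\cdot|_\infty$. For a random vector $U$, we write $\operatorname{Var}U:=\mathbb E|U-\mathbb EU|^2$. For scalar or vector-valued functions, $\langle f,g\rangle:=\mathbb E[f(X)\cdot g(X)]$ and $\|f\|^2:=\langle f,f\rangle$. A function is *centered* if $\mathbb Ef(X)=0$. Operators act on vector-valued functions coordinate by coordinate. The identity map of $\mathbb R^d$ is $\iota$. The eigenvalues of the covariance matrix $\Sigma$ of $X$ are $\lambda_1\ge\lambda_2\ge\cdots$, with $\lambda_j:=0$ for $j>d$, and $\Lambda_m:=\lambda_1+\dots+\lambda_m$.

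### 3.2 Problem Setup

An *eraser* is a Markov kernel from $\mathbb R^d$ to $\mathbb R^d$, so that $S-X-Z$ is a Markov chain. It may depend on the joint law of $(X,S)$. We make one standing assumption.

**Assumption 1.** The law $\mu$ of $X$ satisfies $\mathbb E|X|^2<\infty$.

Independence concerns all functions of $Z$, but it can be expressed through the conditional means of only $m$ functions of $X$.

**Lemma 1.** For every $S\in\{0,\dots,m\}$ there is a bounded centered $g:\mathbb R^d\to\mathbb R^m$ such that every eraser, including $Z=X$, satisfies
$$\chi^2(Z;S)=\mathbb E\big|\mathbb E[g(X)\mid Z]\big|^2.\tag{2}$$
Conversely, every bounded centered $g$ has a positive multiple that arises in this way.

*Proof.* We take $g$ to be the vector of normalized class probabilities, written in a basis of the hyperplane that contains it. Appendix A gives the details. ∎

## 4 Choice of Variance Measure

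The distortion of LEACE is $\operatorname{Tr}[\Sigma P]$, where $P$ is the orthogonal projection onto the span of the whitened cross-covariance of $X$ and $S$. This projection has rank at most $m$, so the distortion is at most $\Lambda_m$ by Ky Fan's principle. The value $\Lambda_m$ is approached by letting $g$ be a truncation of the leading principal components. Thus the worst-case cost of linear erasure is the largest variance of a *linear* contraction into $\mathbb R^m$. We drop linearity.

**Definition 2.** The *$m$-dimensional Lipschitz variance* of $\mu$ is
$$V_m(\mu):=\sup\big\{\operatorname{Var}u(X)\ :\ u:\mathbb R^d\to\mathbb R^m\text{ is 1-Lipschitz}\big\}.$$

By Kirszbraun's theorem, a $1$-Lipschitz map from a subset of $\mathbb R^d$ to $\mathbb R^m$ has a $1$-Lipschitz extension to $\mathbb R^d$. It is therefore enough to define $u$ on the support of $\mu$. We have $\Lambda_m\le V_m\le\operatorname{Var}X$ and $V_1\le V_m\le mV_1$.

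**Lemma 2.** For all $m\ge1$ and $0\le\varepsilon<1$, we have $\mathcal C_{m,\varepsilon}\ge(1-\varepsilon)V_m$.

*Proof.* Composing with the projection onto a large ball shows that the supremum in Definition 2 can be taken over bounded maps. Let $u$ be such a map, centered, and let $S$ be the concept that Lemma 1 associates with it. Every $Z$ that is feasible in (1) satisfies
$$\mathbb E|X-Z|^2\ge\mathbb E|u(X)-u(Z)|^2\ge\|u\|^2-\mathbb E\big|\mathbb E[u(X)\mid Z]\big|^2\ge(1-\varepsilon)\|u\|^2.\qquad∎$$

The concepts in this proof have Lipschitz class probabilities. A general concept can be discontinuous everywhere. The next section shows that it still cannot be much more expensive.

## 5 Worst-Case Cost of Erasure

We first construct erasers when $\mu$ has a finite support $\Omega$, with masses $\mu_x>0$. An *edit* is a nonnegative matrix $K$ on $\Omega\times\Omega$ with $\sum_xK_{zx}=1$ and $\sum_z\mu_zK_{zx}=\mu_x$. It defines an eraser through $\mathbb P[Z=z,X=x]=\mu_zK_{zx}$. Both $X$ and $Z$ then have law $\mu$, and
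$$\mathbb E[f(X)\mid Z]=(Kf)(Z),\qquad\mathbb E|X-Z|^2=2e(K),\qquad e(K):=\langle\iota,(I-K)\iota\rangle.\tag{3}$$
We call $e(K)$ the *energy* of $K$. Edits preserve means, and products and convex combinations of edits are edits. An edit is *positive* if it is self-adjoint on $L^2(\mu)$ and $0\preceq K\preceq I$.

A single function can be erased exactly.

**Lemma 3.** For every $f:\Omega\to\mathbb R$ there is a randomized function $W$ of $X$, with finitely many values, such that $\mathbb E[f(X)\mid W]=\mathbb Ef(X)$ and $\mathbb E\operatorname{Var}(X\mid W)\le V_1$. There is also a positive edit $K$ with $Kf\equiv\mathbb Ef(X)$ and $e(K)\le V_1$.

*Proof.* We pair points above the mean of $f$ with points below it by optimal transport, and reveal only the pair. The dual potential is an isometry on each pair. The full argument is in Appendix B. ∎

For $m$ functions, we can halve the norm at energy $V_m$.

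**Lemma 4.** For every centered $g:\Omega\to\mathbb R^m$ there is a positive edit $K$ with $\|Kg\|\le\frac12\|g\|$ and $e(K)\le V_m$.

*Proof.* We project a multiple of $g$ onto the convex set of $1$-Lipschitz maps. The Lagrange multipliers form a graph Laplacian, whose resolvent is an edit that sends this multiple to its projection. The full argument is in Appendix C. ∎

The triangle inequality would allow the energy of $T$ successive edits to grow like $T^2$. For positive edits it grows linearly.

**Lemma 5.** If $K_1,\dots,K_T$ are positive edits, then $e(K_T\cdots K_1)\le2\sum_{t=1}^Te(K_t)$.

*Proof.* This follows from a telescoping sum and the Cauchy–Schwarz inequality, as shown in Appendix D. ∎

We now return to general distributions.

**Theorem 6.** For every distribution satisfying Assumption 1 and every $m\ge1$:

(a) $\mathcal C_1=V_1$.

(b) $V_m\le\mathcal C_m\le\min\big\{4mV_1,\ (80+14\log_2m)\,V_m\big\}$.

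(c) For $0<\varepsilon<1$, we have $(1-\varepsilon)V_m\le\mathcal C_{m,\varepsilon}\le\min\big\{\mathcal C_m,\ (4+2\log_2\tfrac1\varepsilon)\,V_m\big\}$.

If $\mu$ has no atoms, these statements also hold when erasers must be deterministic.

*Proof.* Iterating Lemma 3 gives the bound $4mV_1$, and iterating Lemma 4 gives (c). Halving alone never reaches independence. For (b), we halve $O(\log m)$ times and use Lemma 3 to make the residual uniformly small. We then cancel it with a more expensive edit that is applied with probability $m^{-2}$. Appendix E contains the complete proof. ∎

**Corollary 6.1** (*Nondestructive Erasure*). Fix $m\ge1$ and $0\le\varepsilon<1$. Along any sequence of distributions with positive variance, $\mathcal C_{m,\varepsilon}/\operatorname{Var}X\to0$ if and only if $V_1/\operatorname{Var}X\to0$.

Indeed, $(1-\varepsilon)V_1\le\mathcal C_{m,\varepsilon}\le4mV_1$. Two extreme cases illustrate the criterion. i) For the standard Gaussian, $V_1=1$ by the Poincaré inequality, so every concept can be erased at a relative cost of at most $4m/d$. ii) For the uniform law on an even number of equidistant points, splitting the points into two equal groups shows that $V_1\ge\frac12\operatorname{Var}X$. One binary concept can then cost half of the variance.

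The logarithms in Theorem 6 cannot be removed.

**Theorem 7.** There is a universal $c>0$ with the following property. For every $m\ge1$ and $0\le\varepsilon\le1/2$, some compactly supported distribution with $V_m>0$ satisfies
$$\mathcal C_{m,\varepsilon}\ge c\,\log\big(2\min\{m,1/\varepsilon\}\big)\,V_m,$$
where $1/0:=\infty$. Hence the supremum of $\mathcal C_{m,\varepsilon}/V_m$ over all dimensions and distributions is $\Theta\big(\log(2\min\{m,1/\varepsilon\})\big)$.

*Proof.* We encode a latent vector with independent geometric coordinates into $X$, so that the squared cost of changing it is comparable to the change in maximum norm. Erasure must move its largest coordinate by a logarithmic amount. A random walk with unit steps has a constant spectral gap, which keeps $V_m$ bounded. Appendix F contains the complete proof. ∎

### 5.1 Numerical Complexity

On a support of $n$ points, minimizing $e(K)$ over edits with $Kg=0$ is a linear program with $n^2$ variables and $O(nm)$ equality constraints. The erasers constructed for Theorem 6(b) are feasible for this program, so its solution meets both upper bounds. This statement concerns the given distribution and makes no claim about unseen samples.

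### 5.2 Target Task Performance

Suppose that we wish to predict a square-integrable vector $Y$ from $X$, under demographic parity and without access to $S$. Let $f^*(X):=\mathbb E[Y\mid X]$, and let $\mu^*$ be its law.

**Theorem 8.** Consider the infimal excess mean squared error of a randomized predictor $\widehat Y$ that is computed from $X$ and is independent of $S$. Its supremum over $S\in\{0,\dots,m\}$ equals $\mathcal C_m(\mu^*)$. In particular, it obeys Theorem 6 with $\mu^*$ in place of $\mu$.

*Proof.* The excess error is $\mathbb E|f^*(X)-\widehat Y|^2$. Applying an eraser to $f^*(X)$ gives the upper bound. For the lower bound, take any concept for $\mu^*$ and generate it from $f^*(X)$ with independent randomness. Then $S-f^*(X)-\widehat Y$ is a Markov chain for every predictor, so every predictor acts as an eraser of $f^*(X)$. ∎

## 6 Examples

### 6.1 Log-Concave Representations

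Let $\kappa_d$ be the least constant such that every log-concave law in dimension at most $d$ satisfies $\operatorname{Var}f(X)\le\kappa_d\lambda_1\mathbb E|\nabla f(X)|^2$ for all smooth $f$. Klartag (2023) proved that $\kappa_d=O(\log d)$. The Kannan–Lovász–Simonovits (KLS) conjecture states that $\kappa_d=O(1)$. A proof is presented in the preprint of Bizeul et al. (2026), and the preprint of Balasubramanian & Kasiviswanathan (2026) gives $\kappa_d\le25$. Only this subsection relies on these results.

**Theorem 9.** If $\mu$ is log-concave, then
$$\Lambda_m\le\mathcal C_m\le\Lambda_m+4\kappa_d\,m\lambda_{m+1}\le(1+4\kappa_d)\,\Lambda_m.$$

*Proof.* The lower bound follows from Lemma 2. If $m\ge d$, the constant eraser $Z=\mathbb EX$ matches it. Otherwise, center $X$ and let $X'$ be its projection onto the orthogonal complement of the top $m$ principal directions. The vector $X'$ is log-concave, so its law has $V_1\le\kappa_d\lambda_{m+1}$. Apply Theorem 6(b) to $(X',S)$ within that subspace, and use $\mathbb E|X-Z|^2=\Lambda_m+\mathbb E|X'-Z|^2$. ∎

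Thus the worst-case cost of perfect erasure is within a universal factor of the worst-case cost of LEACE. The appeal to KLS is unavoidable. For log-concave laws, $V_1$ is comparable to the Poincaré constant (Milman, 2009), so by Theorem 6(a) the case $m=1$ of this conclusion is equivalent to the KLS conjecture.

### 6.2 Binary Representations

**Theorem 10.** If the coordinates of $X$ are independent and lie in $[-1,1]$, then $V_m\le4\sqrt{md}$. If $X$ is uniform on $\{-1,1\}^d$ and $m\le d$, then
$$\tfrac12\sqrt{md}\le\mathcal C_m\le(320+56\log_2m)\sqrt{md}.$$

*Proof.* A transportation inequality bounds $V_m$ from above, and signed square roots of block sums bound it from below. Appendix G gives both calculations. ∎

The standard Gaussian and the uniform binary vector have the same covariance, and hence the same worst-case linear cost $m$. Their costs of perfect erasure are $\Theta(m)$ and, up to a logarithm, $\sqrt{md}$. This example also shows why both bounds in Theorem 6(b) are needed, since $4mV_1$ is of order $m\sqrt d$ here.

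## 7 Conclusion

The cost of erasing a concept from every adversary is governed by the Lipschitz variance of the representation. We have shown that i) the two are equal for binary concepts, ii) they agree up to a factor logarithmic in $\min\{m,1/\varepsilon\}$ in general, and iii) this factor is optimal. Concentration of measure is therefore necessary and sufficient for all concepts with a fixed number of classes to be erasable at a vanishing relative cost.

These results concern squared error, a known joint distribution, and the worst concept. A particular concept may be much cheaper to erase. The results do not settle whether an eraser can be learned efficiently from samples.

## Broader Impact

The upper bounds describe what is achievable in principle, and do not certify an eraser fitted to finite data. Independence from one attribute also gives no protection to other attributes, or against an adversary who holds side information about the same individual.

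## Appendix A: Proof of Lemma 1

Discard the classes with $p_s=0$, and set $G_s(x):=(\mathbb P[S=s\mid X=x]-p_s)/\sqrt{p_s}$. The Markov property gives $\mathbb P[S=s\mid Z]=\mathbb E\big[\mathbb P[S=s\mid X]\mid Z\big]$, so $\chi^2(Z;S)=\mathbb E|\mathbb E[G(X)\mid Z]|^2$. The map $G$ is bounded and centered. Its values are orthogonal to $(\sqrt{p_s})_s$, so they lie in a subspace of dimension at most $m$. Let $g$ list the coordinates of $G$ in an orthonormal basis of this subspace, padded with zeros.

Conversely, let $g$ be bounded and centered. Let $B$ be a linear isometry from $\mathbb R^m$ onto the zero-sum hyperplane of $\mathbb R^{m+1}$. For small $\eta>0$,
$$\mathbb P[S=s\mid X=x]:=\frac1{m+1}+\frac{\eta\,(Bg(x))_s}{\sqrt{m+1}}\tag{4}$$
defines a concept with $p_s=1/(m+1)$ and $G=\eta Bg$. So (2) holds with $\eta g$. ∎

## Appendix B: Proof of Lemma 3

We may assume that $f$ is centered. If $f=0$, take $W=X$ and $K=I$. Otherwise, the measures $f_+\mu$ and $f_-\mu$ have the same positive mass. Let $\gamma$ be an optimal transport plan between them for the cost $|x-y|$. By Kantorovich–Rubinstein duality, there is a $1$-Lipschitz $u:\mathbb R^d\to\mathbb R$ with $u(x)-u(y)=|x-y|$ whenever $\gamma_{xy}>0$.

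For each such pair we have $f(x)>0>f(y)$, and we set
$$\mathbb P[X=x,\,W=\{x,y\}]:=\frac{\gamma_{xy}}{f(x)},\qquad\mathbb P[X=y,\,W=\{x,y\}]:=\frac{\gamma_{xy}}{|f(y)|}.$$
If $f(x)=0$, we set $\mathbb P[X=x,\,W=\{x\}]:=\mu_x$. The marginal constraints on $\gamma$ show that $X\sim\mu$.

Each pair contributes $\gamma_{xy}-\gamma_{xy}=0$ to the mean of $f$, so $\mathbb E[f(X)\mid W]=0$. Given $W$, the vector $X$ lies in a set of at most two points, on which $u$ preserves distance. Therefore
$$\mathbb E\operatorname{Var}(X\mid W)=\mathbb E\operatorname{Var}(u(X)\mid W)\le\operatorname{Var}u(X)\le V_1.$$

Let $Jh:=\mathbb E[h(X)\mid W]$ and $K:=J^*J$. Explicitly, $K_{zx}=\sum_w\mathbb P[W=w\mid X=z]\,\mathbb P[X=x\mid W=w]$. This is a positive edit, because $J$ is a contraction. Finally, $Kf=0$ and
$$e(K)=\mathbb E|X|^2-\mathbb E\big|\mathbb E[X\mid W]\big|^2=\mathbb E\operatorname{Var}(X\mid W)\le V_1.\qquad∎$$

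## Appendix C: Proof of Lemma 4

If $g=0$, take $K=I$. Otherwise $\Omega$ has at least two points, so $V_m>0$. The claim is invariant under scaling $g$, so assume that $\|g\|^2=4V_m$. Let $u:\Omega\to\mathbb R^m$ solve
$$\min_u\|g-u\|^2\quad\text{such that}\quad|u(x)-u(y)|^2\le|x-y|^2\ \text{ for all pairs }x\ne y.$$
This program is convex and coercive, and $u=0$ is strictly feasible. The Karush–Kuhn–Tucker conditions give multipliers $\omega_{xy}=\omega_{yx}\ge0$, which vanish unless $|u(x)-u(y)|=|x-y|$, such that
$$g-u=Au,\qquad(Ah)(x):=\frac1{\mu_x}\sum_{y\ne x}\omega_{xy}\big(h(x)-h(y)\big).$$
The operator $A$ is self-adjoint on $L^2(\mu)$ and annihilates constants. Moreover,
$$\langle h,Ah\rangle=\sum_{\{x,y\}}\omega_{xy}|h(x)-h(y)|^2\ge0.\tag{5}$$

Let $K:=(I+A)^{-1}$. It is self-adjoint, fixes constants, and satisfies $0\preceq K\preceq I$. To see that its entries are nonnegative, suppose that a scalar function $h$ satisfies $(I+A)h\ge0$. At a minimizer $x$ of $h$ we have $(Ah)(x)\le0$, so $h(x)\ge0$. Hence $K$ is a positive edit.

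Since $Kg=u$, the map $u$ is centered. It is $1$-Lipschitz on $\Omega$, so Kirszbraun's theorem gives
$$\|Kg\|^2=\operatorname{Var}u(X)\le V_m=\tfrac14\|g\|^2.$$

For the energy, note that $I-K=A(I+A)^{-1}\preceq A$. By (5) and complementary slackness, $\langle\iota,A\iota\rangle=\langle u,Au\rangle$. Thus
$$e(K)\le\langle u,Au\rangle=\langle u,g-u\rangle=\tfrac14\|g\|^2-\|u-\tfrac12g\|^2\le V_m.\qquad∎$$

## Appendix D: Proof of Lemma 5

Put $f_0:=\iota$, $f_t:=K_tf_{t-1}$ and $A_t:=I-K_t\succeq0$. Let $E:=e(K_T\cdots K_1)=\langle\iota,\iota-f_T\rangle$, which is nonnegative by (3). Telescoping and the Cauchy–Schwarz inequality give
$$E=\sum_t\langle\iota,A_tf_{t-1}\rangle\le\Big(\sum_te(K_t)\Big)^{1/2}\Big(\sum_t\langle f_{t-1},A_tf_{t-1}\rangle\Big)^{1/2}.$$
Since $0\preceq K_t\preceq I$, we have $A_t\preceq I-K_t^2$. The last sum is therefore at most
$$\sum_t\big(\|f_{t-1}\|^2-\|f_t\|^2\big)=\|\iota\|^2-\|f_T\|^2=2E-\|\iota-f_T\|^2\le2E.$$
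Hence $E^2\le2E\sum_te(K_t)$. ∎

## Appendix E: Proof of Theorem 6

The lower bounds are Lemma 2, and $\mathcal C_{m,\varepsilon}\le\mathcal C_m$ holds by definition. For the other bounds, fix a concept and let $g$ be as in Lemma 1. In (I)–(IV), the support of $\mu$ is finite.

**(I) Binary concepts.** Take $W$ from Lemma 3 for $f=g$, and let $Z:=\mathbb E[X\mid W]$. Then $\mathbb E[g(X)\mid Z]=0$ and $\mathbb E|X-Z|^2\le V_1$.

**(II) One function at a time.** Let $f_1,\dots,f_N$ be centered scalar functions. Choose $K_j$ by Lemma 3 so that it annihilates the centered function $K_{j-1}\cdots K_1f_j$. By Lemma 5, the edit $Q:=K_N\cdots K_1$ satisfies
$$Qf_1=\dots=Qf_N=0,\qquad e(Q)\le2NV_1.\tag{6}$$
Applying this to the coordinates of $g$ and using (3) gives distortion at most $4mV_1$.

**(III) Approximate erasure.** Let $T:=\lceil\frac12\log_2(1/\varepsilon)\rceil$. Choose $K_t$ by Lemma 4 for the function $K_{t-1}\cdots K_1g$, and put $K:=K_T\cdots K_1$. Then $\|Kg\|^2\le4^{-T}\|g\|^2\le\varepsilon\|g\|^2$. By Lemma 5, the distortion is at most $4TV_m\le(4+2\log_2(1/\varepsilon))V_m$.

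**(IV) Exact erasure.** We need an edit that annihilates the span of the coordinates of $g$. Let $\ell\le m$ be the dimension of this span. We may assume that $\ell\ge1$.

*Normalization.* By Auerbach's lemma, a finite-dimensional normed space has a basis of unit vectors whose biorthogonal functionals have norm one. Apply this to the span with the $L^1(\mu)$ norm, and extend the functionals by the Hahn–Banach theorem. We may then replace $g$ by a centered map $(g_1,\dots,g_\ell)$ for which there is a map $\phi=(\phi_1,\dots,\phi_\ell)$ with
$$\mathbb E|g_i(X)|=1,\qquad\mathbb E[g_i(X)\phi_j(X)]=\mathbf 1\{i=j\},\qquad|\phi_j|\le1.$$
Subtracting its mean from each $\phi_j$ preserves the middle identity. After this change, $\phi$ is centered and $|\phi|\le2\sqrt m$ everywhere.

*A uniformly small residual.* Let $T:=\lceil1+\frac72\log_2m\rceil$. Choose $K_0$ by Lemma 3 for the scalar function $|g|$. At every point,
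$$|K_0g|\le K_0|g|=\mathbb E|g(X)|\le m.$$
Next apply Lemma 4 $T$ times, to obtain $h:=K_T\cdots K_0g$ with $\|h\|\le m2^{-T}$. Finally, choose $K_{T+1}$ by Lemma 3 for $|h|$. Put $P:=K_{T+1}\cdots K_0$ and $r:=Pg$. Then $r$ is centered, and
$$|r|\le\mathbb E|h(X)|\le m2^{-T}\ \text{ everywhere},\qquad e(P)\le2TV_m+4V_1,\tag{7}$$
where the energy bound is Lemma 5.

*Cancelling the residual.* Let $\delta:=m^{-2}$ and $v:=-\frac{1-\delta}\delta r$. By (7), for all $z,x\in\Omega$,
$$|v(z)\cdot\phi(x)|\le2m^{7/2}2^{-T}\le1.\tag{8}$$
Apply (6) to the centered functions
$$g_i,\qquad\phi_j,\qquad v_j,\qquad g_i\phi_j-\mathbf 1\{i=j\}\qquad(1\le i,j\le\ell).$$
There are $\ell^2+3\ell\le4m^2$ of them. We obtain an edit $Q$ with $Qg=Q\phi=Qv=0$, $Q(g\phi^\top)\equiv I_\ell$ and $e(Q)\le8m^2V_1$. Define
$$\pi(z,x):=\sum_{w\in\Omega}\mu_wQ_{wz}Q_{wx}\big(1+v(z)\cdot\phi(x)\big).$$
By (8), $\pi\ge0$. Since $Q\phi=0$, we have $\sum_x\pi(z,x)=\sum_w\mu_wQ_{wz}=\mu_z$. Since $Qv=0$, we likewise have $\sum_z\pi(z,x)=\mu_x$. So $R_{zx}:=\pi(z,x)/\mu_z$ is an edit. Moreover,
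$$\sum_x\pi(z,x)g(x)=\sum_w\mu_wQ_{wz}\Big((Qg)(w)+\big(Q(g\phi^\top)\big)(w)\,v(z)\Big)=\mu_zv(z),$$
so $Rg=v$.

For each $w$, the sum $\sum_{z,x}Q_{wz}Q_{wx}|z-x|^2$ is twice the variance of the distribution $Q_{w\cdot}$. It is therefore at most $2\sum_xQ_{wx}|x-w|^2$. Using (8) and (3),
$$2e(R)\le2\sum_w\mu_w\sum_{z,x}Q_{wz}Q_{wx}|z-x|^2\le4\sum_{w,x}\mu_wQ_{wx}|x-w|^2=8e(Q).$$
Thus $e(R)\le32m^2V_1$.

The edit $K:=(1-\delta)P+\delta R$ satisfies $Kg=(1-\delta)r+\delta v=0$. Energy is affine in the edit, so the distortion is
$$2e(K)\le4TV_m+8V_1+64V_1\le(80+14\log_2m)V_m.$$

**(V) General distributions.** Fix $\tau>0$. Choose a function $\widetilde X$ of $X$ with finitely many values and $\mathbb E|X-\widetilde X|^2\le\tau^2$, and let $\widetilde\mu$ be its law. The triangle inequality in $L^2$ gives $V_j(\widetilde\mu)^{1/2}\le V_j(\mu)^{1/2}+\tau$ for every $j$.

Let $\widetilde g(\widetilde X):=\mathbb E[g(X)\mid\widetilde X]$. Apply any of the constructions above to $(\widetilde\mu,\widetilde g)$, and run the resulting eraser on $\widetilde X$. Since $Z$ depends on $X$ only through $\widetilde X$,
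$$\mathbb E[g(X)\mid Z]=\mathbb E[\widetilde g(\widetilde X)\mid Z],\qquad\mathbb E|\widetilde g(\widetilde X)|^2\le\|g\|^2.$$
By (2), the leakage constraint therefore holds for the original concept, with no approximation error. Also $(\mathbb E|X-Z|^2)^{1/2}\le(\mathbb E|\widetilde X-Z|^2)^{1/2}+\tau$. Letting $\tau\to0$ proves all the upper bounds.

**(VI) Deterministic erasers.** The erasers in (V) have finitely many outputs. Suppose that $\mu$ has no atoms, and fix finitely many integrable functions $f$. The theorem of Dvoretzky et al. (1951) replaces a randomized rule with finitely many outputs by a deterministic one with the same values of $\mathbb E[f(X)\mathbf 1\{Z=z\}]$ for all these $f$ and all $z$. Apply it to the constant $1$ and to the coordinates of $g$ and $\iota$. This preserves both the leakage and the distortion. ∎

## Appendix F: Proof of Theorem 7

Let $n:=\min\{m,\lfloor1/\varepsilon\rfloor\}$ and $L:=\lfloor\log_4n\rfloor$. If $L<7$, the claim follows from Lemma 2 for a sufficiently small $c$. For $L\ge7$, we construct a distribution with $V_m\le11$ and $\mathcal C_{m,\varepsilon}\ge L/8$.

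**The latent vector.** Let $H\in\{0,\dots,L\}^n$ have independent coordinates with $\mathbb P[H_i=j]\propto4^{-j}$, and put $\bar H:=H-\mathbb EH$. Comparison with the untruncated geometric law gives $\mathbb EH_i\le1/3$ and $\mathbb EH_i^2\le1$. Also $\mathbb P[H_i=L]\ge\frac344^{-L}\ge\frac3{4n}$, so some coordinate equals $L$ with probability at least $1-e^{-3/4}>1/2$. Hence
$$\mathbb E|\bar H|_\infty\ge\tfrac12\big(L-\tfrac13\big),\qquad\mathbb E|\bar H|^2\le n.\tag{9}$$

**The representation.** Write $\mathsf W_2$ for the quadratic Wasserstein distance. Andoni et al. (2018) prove that for every finite metric space $(M,\rho)$ and every $\alpha>1$, the space $(M,\sqrt\rho)$ embeds with bi-Lipschitz distortion at most $\alpha$ into the probability measures on $\mathbb R^3$ with finite second moment, equipped with $\mathsf W_2$.

Apply this to $\{0,\dots,L\}^n$ with the maximum norm and $\alpha=3/2$. After a dilation of $\mathbb R^3$, the ratios of $\mathsf W_2$ to $\sqrt\rho$ lie in $[1.2,1.8]$. Replace each measure by one within distance $0.1$ of it that is supported on a ball and has a density bounded above and away from zero there. Distinct points have $\rho\ge1$, so the resulting measures $\nu_a$ satisfy
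$$|a-b|_\infty\le\mathsf W_2(\nu_a,\nu_b)^2\le4|a-b|_\infty.\tag{10}$$
Each $\nu_a$ has a finite Poincaré constant, by comparison with the uniform measure on its ball. Let $\beta$ be the largest of these constants.

Given $H$, draw $\xi_1,\dots,\xi_N$ independently from $\nu_H$, and set
$$X:=N^{-1/2}(\xi_1,\dots,\xi_N)\in\mathbb R^{3N}.$$
Let $\widehat\nu_X$ be the empirical measure of the $\xi_t$. By the law of large numbers on a compact set, $\tau_N^2:=\mathbb E\,\mathsf W_2(\widehat\nu_X,\nu_H)^2\to0$. Fix $N$ with $m\beta/N\le1$ and $2\tau_N\le\sqrt{L/3}-\sqrt{L/4}$.

**The Lipschitz variance.** Let $u:\mathbb R^{3N}\to\mathbb R^m$ be $1$-Lipschitz. The Poincaré inequality tensorizes, so $\operatorname{Var}(u(X)\mid H)\le m\beta/N\le1$. Put $F(a):=\mathbb E[u(X)\mid H=a]$. Coupling the $N$ samples optimally and independently, and using (10), gives
$$|F(a)-F(b)|^2\le4|a-b|_\infty.\tag{11}$$

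Consider the walk on $\{0,\dots,L\}$ that moves up with probability $1/5$ and down with probability $4/5$, and stays in place when the move would leave the set. It is reversible for the law of $H_i$. If $f$ is a nonconstant eigenfunction with eigenvalue $\theta$, its increments $\Delta_j:=f(j+1)-f(j)$ satisfy
$$\theta\Delta_j=\tfrac15\Delta_{j+1}+\tfrac45\Delta_{j-1}\quad(0\le j<L),\qquad\Delta_{-1}=\Delta_L=0.$$
The numbers $b_j:=2^{-j}\Delta_j$ then satisfy $\theta b_j=\frac25(b_{j+1}+b_{j-1})$. Taking $j$ with $|b_j|$ maximal gives $|\theta|\le4/5$.

Let $H^+$ be obtained from $H$ by one independent step in every coordinate. The eigenvalues of this product chain on centered functions have modulus at most $4/5$, and $|H-H^+|_\infty\le1$. By (11),
$$\tfrac15\operatorname{Var}F(H)\le\tfrac12\mathbb E|F(H)-F(H^+)|^2\le2.$$
Therefore $\operatorname{Var}u(X)\le1+10$, and $0<V_m\le11$.

**The cost of erasure.** Generate $S$ from $H$ by (4), with $\bar H$ padded by zeros in place of $g(x)$, independently of $X$ given $H$. For every eraser, $S-H-X-Z$ is a Markov chain. Hence $\chi^2(Z;S)=\eta^2\mathbb E|\mathbb E[\bar H\mid Z]|^2$, and $\chi^2(X;S)\le\eta^2n$ by (9). Every feasible $Z$ thus satisfies
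$$\mathbb E\big|\mathbb E[\bar H\mid Z]\big|^2\le\varepsilon n\le1.$$

Let $(X',H')$ be a conditionally independent copy of $(X,H)$ given $Z$. By Jensen's inequality, (9) and $L\ge7$,
$$\mathbb E|H-H'|_\infty\ge\mathbb E\big|\bar H-\mathbb E[\bar H\mid Z]\big|_\infty\ge\tfrac12\big(L-\tfrac13\big)-1\ge L/3.$$
Matching samples with equal indices shows that $|X-X'|\ge\mathsf W_2(\widehat\nu_X,\widehat\nu_{X'})$. So (10) gives
$$|H-H'|_\infty^{1/2}\le|X-X'|+\mathsf W_2(\widehat\nu_X,\nu_H)+\mathsf W_2(\widehat\nu_{X'},\nu_{H'}).$$
Taking $L^2$ norms yields $(\mathbb E|X-X'|^2)^{1/2}\ge\sqrt{L/3}-2\tau_N\ge\sqrt{L/4}$. Finally,
$$\mathbb E|X-Z|^2\ge\mathbb E\operatorname{Var}(X\mid Z)=\tfrac12\mathbb E|X-X'|^2\ge L/8.$$
Thus $\mathcal C_{m,\varepsilon}/V_m\ge L/88$. The matching upper bound on the ratio is Theorem 6. ∎

## Appendix G: Proof of Theorem 10

**Upper bound.** Let $u:\mathbb R^d\to\mathbb R^m$ be $1$-Lipschitz, put $U:=u(X)$, and assume that $\sigma^2:=\operatorname{Var}U>0$. Let $a_1,\dots,a_m$ be the eigenvalues of the covariance of $U$, and let $a:=\sigma^2/m$. Let $O$ be $U$ plus independent $\mathcal N(0,aI_m)$ noise.

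The Gaussian maximum-entropy bound gives
$$I(X;O)\le\tfrac12\sum_i\ln(1+a_i/a)\le m/2.$$
The conditional mean explains at least as much variance as the best affine estimator. Together with the Cauchy–Schwarz inequality, this gives
$$\operatorname{Var}\mathbb E[U\mid O]\ge\sum_i\frac{a_i^2}{a_i+a}\ge\frac{(\sum_ia_i)^2}{\sum_i(a_i+a)}=\frac{\sigma^2}2.$$

Marton's (1986) inequality states that a product measure $\mu$ on $d$ coordinates can be coupled with any measure $\nu$ so that the expected Hamming distance is at most $\sqrt{d\,\mathrm{KL}(\nu\|\mu)/2}$. On $[-1,1]^d$, the squared Euclidean distance is at most four times the Hamming distance. Taking $\nu$ to be the conditional law $\mu_O$ of $X$ given $O$, we obtain
$$|\mathbb E[U\mid O]-\mathbb EU|^2\le4\sqrt{d\,\mathrm{KL}(\mu_O\|\mu)/2}.$$
Averaging and applying Jensen's inequality gives $\sigma^2/2\le4\sqrt{d\,I(X;O)/2}\le2\sqrt{md}$. Hence $V_m\le4\sqrt{md}$, and Theorem 6(b) gives the upper bound on $\mathcal C_m$.

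**Lower bound.** Let $X$ be uniform on $\{-1,1\}^d$. Choose $m$ disjoint blocks of $b:=\lfloor d/m\rfloor\ge d/(2m)$ coordinates each. Let $t_j(x)$ be the sum of the coordinates in block $j$, and put $u_j(x):=\operatorname{sign}(t_j(x))\sqrt{|t_j(x)|}$. For $x,y\in\{-1,1\}^d$,
$$|u(x)-u(y)|^2\le2\sum_j|t_j(x)-t_j(y)|\le2\sum_i|x_i-y_i|=|x-y|^2.$$
The map $u$ is centered by symmetry. By Khintchine's inequality,
$$\operatorname{Var}u(X)=\sum_j\mathbb E|t_j(X)|\ge m\sqrt{b/2}\ge\tfrac12\sqrt{md}.$$
Kirszbraun's theorem and Lemma 2 complete the proof. ∎
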